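# Suspicious Alignment of SGD: The Step Size Condition from One Tangent Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2026) determined how the step size of stochastic gradient descent (SGD) on a high-dimensional quadratic moves the gradient toward or away from the dominant eigenspace of the Hessian. At low alignment, a critical step size decides the direction. At high alignment, every step size lowers the expected alignment. We give a shorter proof of this step size condition, with the same thresholds. Its only probabilistic step is to bound $1/y$ below by a tangent line and compute one covariance. No law of large numbers or convergence theorem is needed. The resulting formula for the drift of the alignment holds in every dimension and for every step size, with an explicit error term. The same tools also recover the comparison of projected updates and the two phases of constant step size SGD.

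## 1 Introduction

The Hessian of a neural network loss often has a few large eigenvalues above a bulk of small ones (Sagun et al., 2016). During training, the gradient turns toward the eigenspace of the large eigenvalues (Gur-Ari et al., 2018), yet updates confined to that eigenspace stop reducing the loss (Song et al., 2025). Let $\mathbf P^{\mathcal D}$ be the projector onto this dominant subspace. The *alignment* at time $t$ is

$$\theta_t=\frac{\|\mathbf P^{\mathcal D}\nabla L(\mathbf x_t)\|^2}{\|\nabla L(\mathbf x_t)\|^2}.$$

The main result of Deng et al. (2026), their Theorems 2, 3, 4 and 6, gives the sign of $\mathbb E[\theta_{t+1}\mid\mathbf x_t]-\theta_t$ for a quadratic loss as the dimension $d$ tends to infinity. The obstacle is that $\theta_{t+1}$ is a ratio of random variables. Their proof uses six lemmas. It bounds variances, applies a weak law of large numbers to each spectral block, and passes to the ratio by continuous mapping and bounded convergence. It then studies an auxiliary comparison functional. Four further lemmas extend the argument along a trajectory. We ask two questions.

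> **Problem 1.** *Can the step size condition be proved without limit theorems?*
>
> **Problem 2.** *Do projected updates and whole trajectories need any additional machinery?*

Our answers are as follows.

> **Answer to Problem 1: One inequality suffices.** The tangent line to $1/y$ bounds the expected dominant share of the gradient from below. It does the same for the bulk share. The two shares add up to one, so both bounds are two-sided (Lemma 11). This gives the drift in every dimension (Theorem 6), and the step size condition can be read off from it (Theorems 2–5).

> **Answer to Problem 2: They do not.** Projected updates are compared through one monotone function (Theorem 7). Under a constant step size the gradient is Gaussian at every time, so Lemma 11 applies to it directly (Theorems 9 and 10).

The complete proof of the main result is in Appendices A.1 and A.2.

## 2 Related Work

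**Gradient Alignment Theory.** Song et al. (2025) traced the alignment at small step sizes to gradient noise and reproduced it in a two-dimensional quadratic. The closest work is Deng et al. (2026), whose proof is the only earlier one we know. The model, the thresholds and the conclusions of Theorems 2–5, 7, 9 and 10 are theirs. So is the idea of reducing the question to a quadratic in the step size. Our $\Delta_t$ is their quadratic divided by the two block energies, and our estimates of its coefficients are normalized forms of theirs. We replace the probabilistic argument and shorten the algebra. We do not revisit their auxiliary bounds on the critical step size or their two-sided rates for the thresholds.

**Expectations of Ratios.** Controlling the bias of a ratio by a covariance goes back at least to Hartley and Ross (1954). Replacing a convex factor of a product by its tangent is a known variant of Jensen's argument; see Merhav (2023). Moments of Gaussian quadratic forms are classical (Mathai and Provost, 1992), and Bao and Kan (2013) give exact integrals and series for their ratios. Herrera-Esposito and Burge (2025) approximate the second moments of a normalized Gaussian vector by a Taylor expansion that contains the same covariance as our Lemma 11, and test the approximation numerically. For centered vectors, Dürre et al. (2016) show that normalization pulls the eigenvalues of the second moment matrix together. That effect underlies our example in Appendix B.

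## 3 Preliminary

### 3.1 Common Notation

Vectors and matrices are bold. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants in $O(\cdot)$ do not depend on $d$.

### 3.2 Setup and Assumptions

**Quadratic Loss and Spectral Blocks.** Let $L(\mathbf x)=\frac12\mathbf x^\top\mathbf A\mathbf x$, where $\mathbf A$ has orthonormal eigenvectors $\mathbf u_i$ and eigenvalues

$$\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_d>0.$$

Put $\mathrm{gap}_1=\lambda_k-\lambda_{k+1}$. The symbol $\mathcal S$ stands for either the dominant block $\mathcal D=\{1,\dots,k\}$ or the bulk block $\mathcal B=\{k+1,\dots,d\}$. With $c_{i,t}=\mathbf u_i^\top\mathbf x_t$, set

$$s_t^{\mathcal S}=\sum_{i\in\mathcal S}\lambda_i^2c_{i,t}^2,\qquad s_t=s_t^{\mathcal D}+s_t^{\mathcal B},\qquad\psi_{\mathcal S}=\sum_{i\in\mathcal S}\lambda_i^2.$$

Thus $\theta_t=s_t^{\mathcal D}/s_t$.

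**SGD Update.** A step of size $\eta>0$ is

$$\mathbf x_{t+1}=\mathbf x_t-\eta(\mathbf A\mathbf x_t+\boldsymbol\xi_t),$$

where $\boldsymbol\xi_t\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ is independent of the past. The matrices $\boldsymbol\Sigma$ and $\mathbf A$ need not commute. Let $s_{\min},s_{\max}$ be the extreme eigenvalues of $\boldsymbol\Sigma$, and put

$$\kappa_i^2=\mathbf u_i^\top\boldsymbol\Sigma\mathbf u_i,\qquad e_{\mathcal S}=\sum_{i\in\mathcal S}\lambda_i^2\kappa_i^2\ \in\ [s_{\min}\psi_{\mathcal S},\,s_{\max}\psi_{\mathcal S}].$$

**Assumption 1 (Spectral Assumptions).** As $d\to\infty$:

| Assumption | Description |
|---|---|
| Block proportion | $\rho=k/(d-k)\in(0,\infty)$ is fixed |
| Spectral moment | $\sum_i\lambda_i^8=O(d)$ |
| Noise | $s_{\max}=O(1)$ |

Each line follows from Assumption 1 of Deng et al. They also require bounded trajectories, convergent spectral moments and a bounded trace of $\boldsymbol\Sigma$.

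**Meaning of the Limit.** The state and the thresholds depend on $d$, so a strict inequality in the limit needs a convention. In asymptotic statements, $\eta$ is fixed and:

- **(N1)** $\liminf_{d\to\infty}s_t/d>0$.
- **(N2)** Strict inequalities among the hypotheses, including $\mathrm{gap}_1>0$ and $0<\theta_t<1$, hold with a margin independent of $d$.

This spells out the setting of the original proof. That proof takes the gap to be non-vanishing, divides by $\lim s_t^{\mathcal D}/k$, and carries strict signs to the limit (Deng et al., 2026, Section 1 and Appendix A.4). Our Appendix B shows that the statement is false without (N1), and treats the endpoints $\theta_t\to0,1$. We state conclusions with $\limsup$ and $\liminf$, so the limits need not exist.

## 4 Step Size Condition Theory

Let $0<\theta_t<1$. Average over each block with the squared gradient coordinates as weights:

$$\langle f(\lambda)\rangle_{\mathcal S}=\frac1{s_t^{\mathcal S}}\sum_{i\in\mathcal S}f(\lambda_i)\,\lambda_i^2c_{i,t}^2.$$

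Define

$$a_t=\langle\lambda\rangle_{\mathcal D}-\langle\lambda\rangle_{\mathcal B}\ \ge\ \mathrm{gap}_1,\qquad b_t=\langle\lambda^2\rangle_{\mathcal D}-\langle\lambda^2\rangle_{\mathcal B}+\frac{e_{\mathcal D}}{s_t^{\mathcal D}}-\frac{e_{\mathcal B}}{s_t^{\mathcal B}}.\tag{1}$$

The critical step size is $\eta_t^*=2a_t/b_t$, read as $+\infty$ if $b_t=0$. Multiplying its numerator and denominator by $s_t^{\mathcal D}s_t^{\mathcal B}$ gives the formula of Deng et al. We write

$$\mathrm{drift}_t=\mathbb E[\theta_{t+1}\mid\mathbf x_t]-\theta_t.$$

**Theorem 2 (Decrease Condition).** *Under Assumption 1, a step size $0<\eta<\eta_t^*$ gives $\limsup_{d\to\infty}\mathrm{drift}_t<0$.*

The next three theorems involve two alignment thresholds, whose definitions require $s_{\min}>0$.

**Theorem 3 (Increase Condition).** *Under Assumption 1, suppose that*

$$\theta_t\le g_{\rm gap}:=\Bigl(1+\frac{s_{\max}}{s_{\min}}\cdot\frac{\lambda_{k+1}^2}{\rho\lambda_k^2}\Bigr)^{-1}.$$

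*Then $0<\eta_t^*<\infty$, and a step size $\eta>\eta_t^*$ gives $\liminf_{d\to\infty}\mathrm{drift}_t>0$.*

For the upper threshold, consider

$$\phi_t(\theta)=\lambda_1^2-\lambda_d^2+\frac{s_{\max}\psi_{\mathcal D}}{s_t\,\theta}-\frac{s_{\min}\psi_{\mathcal B}}{s_t(1-\theta)}.\tag{2}$$

This function decreases strictly from $+\infty$ to $-\infty$ on $(0,1)$. Let $\theta_t^*$ be its zero. In the variable $r=\theta/(1-\theta)$,

$$-s_t\,r\,\phi_t(\theta)=s_{\min}\psi_{\mathcal B}\,r^2+\bigl(s_{\min}\psi_{\mathcal B}-s_t(\lambda_1^2-\lambda_d^2)-s_{\max}\psi_{\mathcal D}\bigr)r-s_{\max}\psi_{\mathcal D}.$$

Deng et al. define their threshold through the positive root of this quadratic, so the two definitions agree.

**Theorem 4 (Large Alignment Condition).** *Under Assumption 1, if $\theta_t\ge\theta_t^*$, then every $\eta>0$ gives $\limsup_{d\to\infty}\mathrm{drift}_t<0$.*

**Theorem 5 (Separation of the Regimes).** *In every dimension,*

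$$0<g_{\rm gap}<\theta_t^*<1,\qquad\frac{\theta_t^*}{1-\theta_t^*}>\frac{\psi_{\mathcal D}}{\psi_{\mathcal B}}\ge\rho\,\frac{\lambda_k^2}{\lambda_{k+1}^2}.$$

**Interpretation.** The step size controls the direction of the drift below $g_{\rm gap}$, and has no say in it above $\theta_t^*$. Theorem 5 shows that $\theta_t^*\to1$ when $\psi_{\mathcal D}/\psi_{\mathcal B}\to\infty$, and in particular when $\lambda_k/\lambda_{k+1}\to\infty$. In the latter limit, with $\rho$ and $s_{\max}/s_{\min}$ fixed, $g_{\rm gap}\to1$ by its definition.

Theorems 2–4 all follow from one formula, which needs neither Assumption 1 nor (N1)–(N2).

**Theorem 6 (Drift in Every Dimension).** *Let $0<\theta_t<1$ and $\eta>0$. Put*

$$\Delta_t=b_t\eta^2-2a_t\eta,\qquad F_t=\frac{\mathbb E[s_{t+1}\mid\mathbf x_t]}{s_t},\qquad\varepsilon_t=\frac{4\|\mathbf A\boldsymbol\Sigma\mathbf A\|}{s_t\,\theta_t(1-\theta_t)}.$$

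*Then $F_t>0$ and*

$$\mathrm{drift}_t=\frac{\theta_t(1-\theta_t)}{F_t}\,(\Delta_t+R_t),\qquad|R_t|\le\varepsilon_t\eta^2.\tag{3}$$

The proofs of Theorems 2–6 are in Appendix A.2.

**Summary.** The error in (3) amounts to changing $b_t$ by at most $\varepsilon_t$. In any dimension, therefore:

| Condition | Expected alignment |
|---|---|
| $(b_t+\varepsilon_t)\,\eta<2a_t$ | decreases |
| $(b_t-\varepsilon_t)\,\eta>2a_t$ | increases |

In the asymptotic setting, $\varepsilon_t=O(d^{-3/4})$. If $\lambda_1$ is bounded, then $\varepsilon_t=O(1/d)$.

## 5 Projected SGD under Alignment Conditions

The update projected onto block $\mathcal S$ is $\mathbf x_{t+1}=\mathbf x_t-\eta\mathbf P^{\mathcal S}(\mathbf A\mathbf x_t+\boldsymbol\xi_t)$, where $\mathbf P^{\mathcal S}=\sum_{i\in\mathcal S}\mathbf u_i\mathbf u_i^\top$. Put $n_{\mathcal S}=\sum_{i\in\mathcal S}\lambda_i\kappa_i^2$. The next statement collects Theorems 10–12 of Deng et al.

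**Theorem 7 (Projected Updates).** *Let $0<\theta_t<1$ and $n_{\mathcal D},n_{\mathcal B}>0$. The update on $\mathcal S$ lowers the expected loss exactly when*

$$\eta<\eta^{\rm loss}_{\mathcal S}:=\frac{2}{\langle\lambda\rangle_{\mathcal S}+n_{\mathcal S}/s_t^{\mathcal S}}.$$

*The polynomial $s_ta_t\theta^2+(n_{\mathcal D}+n_{\mathcal B}-s_ta_t)\theta-n_{\mathcal D}$ has exactly one root $\theta_t^{\rm crit}$ in $(0,1)$. The difference $\eta^{\rm loss}_{\mathcal D}-\eta^{\rm loss}_{\mathcal B}$ has the sign of $\theta_t-\theta_t^{\rm crit}$, and*

$$1-\theta_t^{\rm crit}\le\frac{\operatorname{Tr}\boldsymbol\Sigma}{s_t(\lambda_k/\lambda_{k+1}-1)}.$$

The proof is in Appendix A.3.

**Interpretation.** Below $\theta_t^{\rm crit}$, an interval of step sizes makes the bulk update descend and the dominant update ascend. The threshold tends to one when $\lambda_k/\lambda_{k+1}\to\infty$ with $\operatorname{Tr}\boldsymbol\Sigma/s_t$ bounded.

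## 6 Constant Step Size SGD: The Two Phases

We return to unprojected SGD, with the same $\eta$ at every step and a deterministic $\mathbf x_0$. Following Deng et al., define

$$\beta_i=\frac{\eta\kappa_i^2}{\lambda_i(2-\eta\lambda_i)},\qquad\varrho_{\mathcal D}=\sum_{i\in\mathcal D}(c_{i,0}^2-\beta_i),$$

$$K=\frac{2\,\mathrm{gap}_1}{\eta}-(\lambda_1^2-\lambda_d^2),\qquad\delta=\frac{s_{\max}\psi_{\mathcal D}\lambda_1^2}{\lambda_d^2\lambda_k^2K}.$$

**Assumption 8.**

| Assumption | Description |
|---|---|
| Step size | $\eta\lambda_1<2$ and $K>0$, with margins independent of $d$ |
| Initialization | $c_{i,0}^2\ge\beta_i$ for $i\in\mathcal D$, and $\varrho_{\mathcal D}\ge\delta-\sum_{i\in\mathcal D}\beta_i$ |

Let $\bar{\mathbf x}_t$ be the deterministic state with coordinates $(\mathbb E c_{i,t}^2)^{1/2}$.

**Theorem 9 (Initial Phase).** *Under Assumptions 1 and 8, let*

$$t^*=\left\lfloor\frac{\log\bigl(\varrho_{\mathcal D}/(\delta-\sum_{i\in\mathcal D}\beta_i)\bigr)}{-2\log(1-\eta\lambda_1)}\right\rfloor,$$

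*which presupposes $\eta\lambda_1<1$ and $\delta>\sum_{i\in\mathcal D}\beta_i$. Fix $t$ such that $t\le t^*$ for all large $d$ and $\bar{\mathbf x}_t$ satisfies (N1)–(N2). Then*

$$\limsup_{d\to\infty}\,(\mathbb E\theta_{t+1}-\mathbb E\theta_t)<0.$$

**Theorem 10 (Late Phase).** *Under Assumptions 1 and 8, suppose that $\|\mathbf x_0\|^2=O(d)$ and $d^{-1}\sum_{i\in\mathcal S}\lambda_i^2\beta_i\to\ell_{\mathcal S}$, with $\ell_{\mathcal D}+\ell_{\mathcal B}>0$. Then*

$$\lim_{t\to\infty}\limsup_{d\to\infty}\Bigl|\mathbb E\theta_t-\frac{\ell_{\mathcal D}}{\ell_{\mathcal D}+\ell_{\mathcal B}}\Bigr|=0.$$

Both proofs are in Appendix A.4.

**Interpretation.** These are Theorems 15 and 16 of Deng et al., with explicit non-degeneracy hypotheses. The condition $\ell_{\mathcal D}+\ell_{\mathcal B}>0$ holds for their example $\boldsymbol\Sigma=\sigma^2\mathbf I$. It fails if $\operatorname{Tr}\boldsymbol\Sigma$ is bounded uniformly in $d$, and Theorem 10 makes no claim in that case.

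## 7 Conclusion

The step size condition compares the factors by which one SGD step multiplies the mean gradient energies of the two blocks. The difference of these factors is $b_t\eta^2-2a_t\eta$. A tangent line, applied once to each block, transfers this comparison to the expected alignment with an explicit error. High dimension serves only to make that error small.

## Appendix A. Proof of Theorems

### A.1 Probabilistic Lemma

**Lemma 11.** *Let $\mathbf z\sim\mathcal N(\mathbf m,\mathbf V)$ and let $\mathbf P$ be an orthogonal projector. Put $X=\|\mathbf P\mathbf z\|^2$ and $Y=\|\mathbf z\|^2$, and suppose $\mu=\mathbb EY>0$. Then*

$$\Bigl|\mathbb E\frac XY-\frac{\mathbb EX}{\mu}\Bigr|\le\frac{4\|\mathbf V\|}{\mu}.$$

*Proof.* Almost surely $Y>0$, and $1/Y\ge1/\mu-(Y-\mu)/\mu^2$ by convexity. Multiply by $X\ge0$ and take expectations:

$$\mathbb E\frac XY\ \ge\ \frac{\mathbb EX}{\mu}-\frac{\operatorname{Cov}(X,Y)}{\mu^2}.$$

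In an eigenbasis of $\mathbf V$, the coordinates $z_i\sim\mathcal N(m_i,v_i)$ are independent. They satisfy $\operatorname{Var}(z_i^2)=2v_i^2+4m_i^2v_i$ and $\operatorname{Cov}(z_iz_j,z_i^2)=2m_im_jv_i$ for $j\ne i$. Summing gives

$$\operatorname{Cov}(X,Y)=2\operatorname{Tr}(\mathbf P\mathbf V^2)+4\,\mathbf m^\top\mathbf V\mathbf P\mathbf m\le4\|\mathbf V\|\bigl(\operatorname{Tr}\mathbf V+\|\mathbf m\|^2\bigr)=4\|\mathbf V\|\mu.$$

This proves the lower bound. Replacing $\mathbf P$ by $\mathbf I-\mathbf P$ replaces $X$ by $Y-X$ and gives the upper bound. ∎

### A.2 Proofs of the Step Size Condition

We drop the index $t$ and condition on $\mathbf x_t$.

*Proof of Theorem 6.* The next gradient $\mathbf A\mathbf x_{t+1}$ is Gaussian with mean $(\mathbf I-\eta\mathbf A)\mathbf A\mathbf x_t$ and covariance $\eta^2\mathbf A\boldsymbol\Sigma\mathbf A$. The step therefore multiplies the energy of block $\mathcal S$, on average, by

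$$F_{\mathcal S}:=\frac{\mathbb E s_{t+1}^{\mathcal S}}{s^{\mathcal S}}=\langle(1-\eta\lambda)^2\rangle_{\mathcal S}+\eta^2\frac{e_{\mathcal S}}{s^{\mathcal S}}.$$

By (1), $F_{\mathcal D}-F_{\mathcal B}=\Delta$. The total factor $F=\theta F_{\mathcal D}+(1-\theta)F_{\mathcal B}$ is positive, because $1-\eta\lambda$ cannot vanish in both blocks. Hence

$$\frac{\mathbb E s_{t+1}^{\mathcal D}}{\mathbb E s_{t+1}}=\frac{\theta F_{\mathcal D}}{F}=\theta+\frac{\theta(1-\theta)}{F}\,\Delta.\tag{4}$$

By Lemma 11, $\mathbb E\theta_{t+1}$ differs from (4) by at most $4\eta^2\|\mathbf A\boldsymbol\Sigma\mathbf A\|/(sF)$. This is (3). ∎

*Proof of Theorem 5.* Since $\psi_{\mathcal D}\ge k\lambda_k^2$ and $\psi_{\mathcal B}\le(d-k)\lambda_{k+1}^2$,

$$\frac{g_{\rm gap}}{1-g_{\rm gap}}=\frac{s_{\min}\,k\lambda_k^2}{s_{\max}(d-k)\lambda_{k+1}^2}\ \le\ \frac{e_{\mathcal D}}{e_{\mathcal B}}\ \le\ \frac{s_{\max}\psi_{\mathcal D}}{s_{\min}\psi_{\mathcal B}}\ <\ \frac{\theta^*}{1-\theta^*}.\tag{5}$$

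The last step uses $\phi(\theta^*)=0$ and $\lambda_1>\lambda_d$. All the claims follow. ∎

*Proof of Theorems 2, 3 and 4.* We have $\Delta=2a\eta(\eta/\eta^*-1)$ and $a\ge\mathrm{gap}_1$. Below, $c>0$ is a constant supplied by the margins in (N2).

- If $0<\eta<\eta^*$, then $\Delta\le-c$.
- If $\theta\le g_{\rm gap}$, then $s^{\mathcal D}/s^{\mathcal B}\le e_{\mathcal D}/e_{\mathcal B}$ by (5). So (1) gives $b\ge\lambda_k^2-\lambda_{k+1}^2>0$. Thus $0<\eta^*<\infty$, and $\eta>\eta^*$ gives $\Delta\ge c$.
- If $\theta\ge\theta^*$, comparing (1) with (2) term by term gives $b\le\phi(\theta)\le0$. Thus $\Delta\le-2a\eta\le-c$.

It remains to check that the drift keeps this sign and stays away from zero. Assumption 1 gives $\lambda_1^2=O(d^{1/4})$, $\lambda_{k+1}=O(1)$ and $e_{\mathcal B}=O(d)$. With (N1)–(N2), this yields $\varepsilon=O(d^{-3/4})$ and $F_{\mathcal B}\le C$ for a constant $C$. So for large $d$ we have $|R|\le|\Delta|/2$ and $F=F_{\mathcal B}+\theta\Delta\le C+|\Delta|$. By (3), the drift has the sign of $\Delta$, and

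$$|\mathrm{drift}|\ge\frac{\theta(1-\theta)}2\cdot\frac{c}{C+c}.$$

The right side is bounded away from zero. ∎

### A.3 Proof for Projected SGD

*Proof of Theorem 7.* Expanding the quadratic loss, the expected change under the update on $\mathcal S$ is

$$-\eta s_t^{\mathcal S}+\tfrac12\eta^2\bigl(s_t^{\mathcal S}\langle\lambda\rangle_{\mathcal S}+n_{\mathcal S}\bigr).$$

This gives the first claim. Next, $2/\eta_{\mathcal D}^{\rm loss}-2/\eta_{\mathcal B}^{\rm loss}=\chi(\theta_t)$, where

$$\chi(\theta)=a_t+\frac{n_{\mathcal D}}{s_t\theta}-\frac{n_{\mathcal B}}{s_t(1-\theta)}$$

decreases strictly from $+\infty$ to $-\infty$ on $(0,1)$. The stated polynomial equals $-s_t\theta(1-\theta)\chi(\theta)$, which gives the unique root and the sign rule. Finally, $\chi(\theta_t^{\rm crit})=0$ implies

$$1-\theta_t^{\rm crit}\le\frac{n_{\mathcal B}}{s_ta_t}\le\frac{\lambda_{k+1}\operatorname{Tr}\boldsymbol\Sigma}{s_t\,\mathrm{gap}_1}.\qquad∎$$

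### A.4 Proofs for Constant Step Size SGD

Iterating the update gives

$$\mathbb E c_{i,t}^2=\beta_i+(1-\eta\lambda_i)^{2t}(c_{i,0}^2-\beta_i).\tag{6}$$

It also shows that $\mathbf A\mathbf x_t$ is Gaussian with covariance $\eta^2\sum_{j<t}\mathbf A(\mathbf I-\eta\mathbf A)^j\boldsymbol\Sigma(\mathbf I-\eta\mathbf A)^j\mathbf A$. Since $\eta\lambda_1<2$, this matrix has norm at most $4ts_{\max}$. By Lemma 11,

$$\Bigl|\mathbb E\theta_t-\frac{\mathbb E s_t^{\mathcal D}}{\mathbb E s_t}\Bigr|\le\frac{16\,t\,s_{\max}}{\mathbb E s_t}.\tag{7}$$

*Proof of Theorem 9.* The block energies of $\bar{\mathbf x}_t$ are $\mathbb E s_t^{\mathcal S}$, and one SGD step from $\bar{\mathbf x}_t$ has mean block energies $\mathbb E s_{t+1}^{\mathcal S}$. By (N1)–(N2), both $\mathbb E s_t$ and $\mathbb E s_{t+1}\ge(\eta\,\mathrm{gap}_1)^2\,\mathbb E s_t^{\mathcal B}$ are at least a constant times $d$. Apply (7) at times $t$ and $t+1$, and Lemma 11 to the step from $\bar{\mathbf x}_t$. This shows that $\mathbb E\theta_{t+1}-\mathbb E\theta_t$ equals the drift at $\bar{\mathbf x}_t$ up to $O(1/d)$.

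For $t\le t^*$, equation (6) gives

$$\mathbb E s_t^{\mathcal D}\ge\lambda_k^2\Bigl(\sum_{i\in\mathcal D}\beta_i+(1-\eta\lambda_1)^{2t}\varrho_{\mathcal D}\Bigr)\ge\lambda_k^2\delta.$$

At $\bar{\mathbf x}_t$ we therefore have $b\le\lambda_1^2-\lambda_d^2+K\lambda_d^2/\lambda_1^2$, while $2a/\eta\ge\lambda_1^2-\lambda_d^2+K$. Since $\eta\lambda_1<1$,

$$\Delta\le-\eta^2K\Bigl(1-\frac{\lambda_d^2}{\lambda_1^2}\Bigr)\le-\eta^3K\,\mathrm{gap}_1\le-c.$$

The last paragraph of Appendix A.2 now applies. ∎

*Proof of Theorem 10.* Choose $\Lambda<2/\eta$ with $\lambda_1\le\Lambda$ for all large $d$, and put

$$\omega_t=\max_{0\le\lambda\le\Lambda}\lambda(1-\eta\lambda)^{2t}.$$

Then $\omega_t\to0$ by Dini's theorem. Also $\lambda_i\beta_i\le\eta s_{\max}/(2-\eta\Lambda)$. By (6),

$$\Bigl|\mathbb E s_t^{\mathcal S}-\sum_{i\in\mathcal S}\lambda_i^2\beta_i\Bigr|\le\omega_t\sum_i\lambda_i(c_{i,0}^2+\beta_i)\le C\omega_td,$$

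with $C$ independent of $t$ and $d$. Hence $\limsup_d|\mathbb E s_t^{\mathcal S}/d-\ell_{\mathcal S}|\le C\omega_t$. For each sufficiently large $t$, the right side of (7) therefore vanishes as $d\to\infty$. Letting $t\to\infty$ finishes the proof. ∎

## Appendix B. Remarks on the Limit

These remarks concern the scope of the statements. The proofs above do not use them.

**Condition (N1) cannot be omitted.** Let $d=2k$, with $\lambda_i=2$ on $\mathcal D$ and $\lambda_i=1$ on $\mathcal B$. Take

$$\mathbf A\mathbf x_0=\mathbf u_1+2\mathbf u_d,\qquad\boldsymbol\Sigma=\sigma^2\bigl(\tfrac14\mathbf u_1\mathbf u_1^\top+4\mathbf u_d\mathbf u_d^\top\bigr),\qquad\eta=\tfrac13.$$

Assumption 1 of Deng et al. holds. For every $\sigma$ we have $\theta_0=1/5$, $a_0=1$ and $b_0=3$, so $\eta<\eta_0^*=2/3$. The law of $\theta_1$ does not depend on $d$. Let $Z_1,Z_2$ be independent standard normal variables. As $\sigma\to\infty$, bounded convergence gives

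$$\mathbb E\theta_1\to\mathbb E\frac{Z_1^2}{Z_1^2+4Z_2^2}=\frac1\pi\int_{\mathbb R}\frac{du}{(1+u^2)(1+4u^2)}=\frac13>\frac15.$$

So for a large fixed $\sigma$, the drift is a positive constant in every dimension, and the conclusion of Theorem 2 fails.

**The endpoints.** Suppose $\theta_t\to0$ or $\theta_t\to1$. Assume, as the ratio lemma of Deng et al. does, that both quantities $\mathbb E[s_{t+1}^{\mathcal S}\mid\mathbf x_t]/d$ have positive finite limits. By Lemma 11, $\mathbb E[\theta_{t+1}\mid\mathbf x_t]$ and the ratio of mean energies then have a common limit in $(0,1)$. So the drift has a nonzero limit.

If $0<\theta_t<1$, equation (4) shows that this limit has the sign of $\Delta_t$. The three cases in Appendix A.2 determine that sign without using margins. If $\theta_t$ equals $0$ or $1$, the original formula for $\eta_t^*$ has numerator zero, so Theorem 2 does not apply. Only Theorem 3 applies at $0$, where the limiting drift is positive. Only Theorem 4 applies at $1$, where it is negative. Thus Theorems 2–4 also hold at the endpoints.

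**Thresholds reached only in the limit.** Under (N1)–(N2), it suffices that $\theta_t\le g_{\rm gap}+o(1)$ in Theorem 3 and $\theta_t\ge\theta_t^*-o(1)$ in Theorem 4. Indeed, $s_{\max}(\psi_{\mathcal D}+\psi_{\mathcal B})=O(s_t)$ and $\theta_t$ stays away from $0$ and $1$. The two bounds on $b$ in Appendix A.2 therefore change only by $o(1)$, which the margin in $\mathrm{gap}_1$ absorbs.
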